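# A Short Proof of NP-Hardness for Freight Procurement in Transportation-Inventory Systems

Claude

*Autonomous unpublished manuscript*

Wu et al. (2022) introduced the stochastic freight procurement and transportation-inventory management problem (SFPTMP) and proved that it is NP-hard. We give a shorter proof that uses one supplier, one customer, one scenario, and unit costs in $\{0,1,2\}$. Its converse direction is a single inequality. The proof works for any fixed transit time, and it needs only one period when that time is zero. As a complement, we consider a single lane and a single scenario with an unbounded horizon and arbitrary shipment schedules. In this setting, we show that the problem is strongly NP-hard and at least as hard to approximate as set cover.

*Key words*: freight procurement, capacity contracts, transportation-inventory management, computational complexity

## 1. Introduction

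A shipper that buys transportation from carriers can reserve capacity in advance at a discount, or it can pay a standard rate when the need arises. Reserved capacity is paid for whether or not it is used. The SFPTMP combines this choice with shipping, inventory, and backlog decisions under uncertain supply and demand. This paper concerns the complexity of the problem.

### 1.1. Background

Wu et al. (2022, Theorem 1) prove NP-hardness by a reduction from the subset sum problem. They turn each of the $n$ given integers into a supplier and add two customers. They then show that a sufficiently cheap solution must contract every supplier to exactly one customer, so that the contracts partition the integers.

This assignment structure is unnecessary. Suppose that $B$ units are needed on one lane, that reserved capacity costs 1 per unit, and that standard shipping and backlogging each cost 2 per unit. Reserving one unit too many wastes 1, and so does reserving one unit too few. A total cost of $B$ is therefore attainable only by reserving exactly $B$. When the bids have fixed sizes, deciding whether this is possible is the subset sum problem.

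### 1.2. Contributions

This paper makes two contributions:

1. We prove the NP-hardness of the SFPTMP by the argument above (Theorem 1). The only external fact used is the NP-completeness of subset sum. The proof also covers the setting of the earlier reduction, with one scenario, one period, and one bid per lane (Remark A.1).
2. We apply the same reasoning period by period to obtain strong NP-hardness and logarithmic inapproximability on one lane, when the horizon is unbounded and schedules are arbitrary (Theorem 2). This result is not needed for Theorem 1.

### 1.3. Outline

Section 2 discusses earlier work. Section 3 describes the problem and states the results, and Section 4 gives the model. Section 5 compares the two proofs of NP-hardness, and Section 6 concludes. The proofs are in Appendix A.

## 2. Literature Review

The closest work is Wu et al. (2022, Appendix A.1), which contains the only earlier hardness proof for the SFPTMP known to us. We retain two of its ideas: starting from subset sum, and making a bid indivisible by shrinking its capacity range to a point.

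Encoding integers as parallel all-or-nothing arcs is also a standard device, and we do not claim it as new. It is familiar from flows with minimum quantities, which are weakly NP-complete on series-parallel graphs (Seedig 2011; see also Krumke and Thielen 2011, Thielen and Westphal 2013). Eremeev et al. (2007) study a related supply problem with lower and upper bounds on each nonzero delivery. Bertazzi and Maggioni (2018) prove NP-hardness for a multi-stage problem in which capacity for serving one customer is bought at a fixed charge.

The SFPTMP differs from the minimum-quantity models in that its lower bounds apply to purchased capacity rather than to flow. Moreover, any shortfall can be shipped at the standard rate or backlogged. Exactness must therefore be enforced through the objective, and our proof does so directly.

Theorem 2 uses the well-known view of bid selection as a covering problem (see de Vries and Vohra 2003), with periods as the elements to be covered. Its inapproximability bound is inherited from Dinur and Steurer (2014).

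## 3. Problem Description and Notation

We follow the notation of Wu et al. (2022). One commodity moves from suppliers $\mathcal I^S$ to customers $\mathcal I^D$ during periods $\mathcal T=\{1,\dots,\bar t\}$. Site $i\in\mathcal I=\mathcal I^S\cup\mathcal I^D$ has net supply $d_{i,t}$ in period $t$, which is nonnegative at suppliers and nonpositive at customers. The site has initial inventory $q_i^0$, storage limit $\bar q_i$, unit holding cost $h_i\ge0$, and unit backlog cost $e_i>h_i$.

Each supplier-customer pair $(i,j)$ is a *lane* with transit time $o_{i,j}$. Any volume can be sent on it at the standard rate $c_{i,j}$. Carriers also offer a set $\mathcal B$ of *bids*. Bid $b$ belongs to one lane and lists a set $\mathcal R_b$ of scheduled shipments. A shipper that accepts it chooses one capacity in $[\underline m_b,\overline m_b]$ for all these shipments. The shipper pays $F_b=|\mathcal R_b|f_b$ per unit of that capacity, where $f_b$ is the freight rate, and $g_b$ per unit actually carried.

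Contracts are signed first. Supplies and demands are then revealed along a finite scenario tree, and the remaining decisions may depend only on what has been revealed. The SFPTMP asks for a plan of minimum expected cost.

Our results are as follows (see Appendices A.1 and A.2 for the proofs).

**THEOREM 1.** *The SFPTMP is NP-hard. For every fixed integer $o\ge0$, this holds even with one scenario, one lane of transit time $o$, a horizon of $o+1$ periods, and one shipment per bid.*

**THEOREM 2.** *Fix an integer $o\ge0$. Consider instances with one scenario and one lane of transit time $o$, in which the horizon is part of the input and shipment schedules are arbitrary. The SFPTMP is strongly NP-hard on these instances. For every fixed $\varepsilon\in(0,1)$, it is also NP-hard to approximate on them within a factor of $(1-\varepsilon)\ln N$, where $N$ is the number of periods with nonzero demand.*

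## 4. Model Formulation

Both proofs use a single scenario, for which the non-anticipativity constraints are vacuous. We therefore state only this case of the model.

The space-time network has a node $(i,t)$ for every site and period. Each shipment of bid $b$ is an arc from its departure node to its arrival node, with unit cost $c_a=g_b$. These arcs form the set $\mathcal A_b^1$. Each lane also has *standard arcs* from $(i,t)$ to $(j,t+o_{i,j})$, with unit cost $c_a=c_{i,j}$, whenever both periods lie in $\mathcal T$. As in the proof of Wu et al. (2022), different services with the same endpoints are distinct arcs. We write $\mathcal A$ for the set of all arcs, and $A^+(i,t)$ and $A^-(i,t)$ for the arcs leaving and entering $(i,t)$.

The variable $x_b$ indicates acceptance of bid $b$, and $y_b$ is its purchased capacity. The variable $z_a$ is the flow on arc $a$, while $u_{i,t}$ and $v_{i,t}$ are the inventory and backlog at $(i,t)$. With $u_{i,0}=q_i^0$ and $v_{i,0}=0$, the model is

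$$\min\ Z=\sum_{b\in\mathcal B}F_by_b+\sum_{i\in\mathcal I}\sum_{t\in\mathcal T}(h_iu_{i,t}+e_iv_{i,t})+\sum_{a\in\mathcal A}c_az_a \tag{1}$$

subject to

$$\underline m_bx_b\le y_b\le\overline m_bx_b,\quad x_b\in\{0,1\}\qquad\forall b\in\mathcal B, \tag{2}$$

$$z_a\le y_b\qquad\forall a\in\mathcal A_b^1,\ b\in\mathcal B, \tag{3}$$

$$u_{i,t}+v_{i,t}=d_{i,t}+u_{i,t-1}+v_{i,t-1}-\sum_{a\in A^+(i,t)}z_a\qquad\forall i\in\mathcal I^S,\ t\in\mathcal T, \tag{4}$$

$$u_{j,t}-v_{j,t}=d_{j,t}+u_{j,t-1}-v_{j,t-1}+\sum_{a\in A^-(j,t)}z_a\qquad\forall j\in\mathcal I^D,\ t\in\mathcal T, \tag{5}$$

$$0\le u_{i,t}\le\bar q_i,\quad v_{i,t}\ge0,\quad z_a\ge0\qquad\forall i\in\mathcal I,\ t\in\mathcal T,\ a\in\mathcal A. \tag{6}$$

Constraints (2) and (3) describe the contracts, and constraints (4) and (5) balance the commodity at suppliers and customers. Every term of (1) is nonnegative.

## 5. Comparison with the Earlier Proof

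Table 1 compares the two reductions on a subset sum instance with integers $s_1,\dots,s_n$.

**Table 1. The Two Reductions from Subset Sum.**

| | Wu et al. (2022) | Appendix A.1 |
|---|---|---|
| Sites | $n+2$ | $2$ |
| Lanes | $2n$ | $1$ |
| Bids | $2n$ | $n$ |
| Nonzero unit costs | $1/s_1,\dots,1/s_n,\ 2n,\ 3n$ | $1,\ 2$ |
| Transit time | $0$ | any fixed $o\ge0$ |
| Converse direction | two arguments by contradiction, then a balance argument | one inequality |

The earlier proof must first exclude suppliers with no contract, then exclude suppliers with two contracts, and finally show that each customer is served exactly. These steps have no counterpart here. Our lower bound uses the balance equation at a single customer node and never uses constraints (4).

## 6. Conclusions

The SFPTMP is NP-hard because matching reserved capacity to one known demand is already a subset sum problem. Over an unbounded horizon, choosing among arbitrary schedules on one lane also contains set cover. Our arguments do not settle strong NP-hardness on one lane when the shipments of each bid must be evenly spaced. They also do not measure the additional difficulty caused by uncertainty.

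## References

Bertazzi L, Maggioni F (2018) A stochastic multi-stage fixed charge transportation problem: Worst-case analysis of the rolling horizon approach. *European Journal of Operational Research* 267(2):555–569.

de Vries S, Vohra RV (2003) Combinatorial auctions: A survey. *INFORMS Journal on Computing* 15(3):284–309.

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 624–633. arXiv:1305.1979.

Eremeev AV, Romanova AA, Servakh VV, Chauhan SS (2007) Approximation solution of the supply management problem. *Journal of Applied and Industrial Mathematics* 1(4):433–441.

Garey MR, Johnson DS (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman, San Francisco.

Krumke SO, Thielen C (2011) Minimum cost flows with minimum quantities. *Information Processing Letters* 111(11):533–537.

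Seedig HG (2011) Network flow optimization with minimum quantities. *Operations Research Proceedings 2010*, Springer, Berlin.

Thielen C, Westphal S (2013) Complexity and approximability of the maximum flow problem with minimum quantities. *Networks* 62(2):125–131.

Wu L, et al. (2022) Scalable multi-stage stochastic optimization for freight procurement in transportation-inventory systems. Manuscript; see Les Cahiers du GERAD G-2022-19. Our citations and comparisons refer to the version submitted to *Management Science* that reports instances with up to $10^9$ scenarios.

## Appendix A: Mathematical Proofs

### A.1. Proof of Theorem 1

We reduce from the following NP-complete problem (Garey and Johnson 1979).

**Subset Sum.** Given positive integers $s_1,\dots,s_n$ and $B$, is $\sum_{b\in S}s_b=B$ for some $S\subseteq\{1,\dots,n\}$?

*Proof of Theorem 1.* Take one scenario, $\bar t=o+1$ periods, and one lane with transit time $o$ and standard rate 2. At both sites, set $q^0=\bar q=h=0$ and $e=2$. The supplier produces $B$ units in period 1, and the customer $j$ requires $B$ units in period $\bar t$. For $b=1,\dots,n$, offer a bid with one shipment from period 1 to period $\bar t$, capacity range $[s_b,s_b]$, $f_b=1$, and $g_b=0$. This takes polynomial time. We show that a cost of at most $B$ is attainable if and only if the answer to Subset Sum is yes.

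If $\sum_{b\in S}s_b=B$, accept the bids in $S$, fill their shipments, and set all other variables to zero. This solution is feasible and costs $B$.

Conversely, take any feasible solution, and let $Z$ be its cost. By (2), the purchased capacity $Y=\sum_b y_b$ is the sum of a subset of the $s_b$. Let $w\ge0$ be the standard flow into $(j,\bar t)$ plus the backlog $v_{j,\bar t}$. The customer holds no inventory, so (3) and (5) give

$$Y+w\ \ge\sum_{a\in A^-(j,\bar t)}z_a+v_{j,\bar t}\ =\ B+v_{j,\bar t-1}\ \ge\ B.$$

Therefore

$$Z\ \ge\ Y+2w\ \ge\ Y+2\max\{0,B-Y\}\ =\ B+|Y-B|,$$

and $Z\le B$ forces $Y=B$. □

**REMARK A.1.** The same proof works with one bid per lane. Give each bid $b$ its own supplier, with supply $s_b$ in period 1 and storage limit $s_b$, and keep all other parameters. In the forward direction, the suppliers outside $S$ store their supply at no cost. The converse is unchanged, with $w$ counting the standard flow on all lanes. Taking $o=0$ gives NP-hardness with one scenario, one period, one customer, and one bid per lane.

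### A.2. Proof of Theorem 2

We reduce from the following problem.

**Set Cover.** Given nonempty sets $C_1,\dots,C_n$ whose union is $\{1,\dots,N\}$, find a smallest subfamily with the same union.

This problem is NP-hard (Garey and Johnson 1979). For every fixed $\varepsilon\in(0,1)$, it is also NP-hard to approximate within $(1-\varepsilon)\ln\nu$, where $\nu\ge N$ is the size of the instance (Dinur and Steurer 2014, Corollary 1.5).

*Proof of Theorem 2.* Use the lane and the site parameters from the proof of Theorem 1, with $N+o$ periods. For $t=1,\dots,N$, the supplier produces one unit in period $t$, and the customer $j$ requires one unit in period $t+o$. Bid $b$ has a shipment from period $t$ to period $t+o$ for each $t\in C_b$. Its capacity range is $[1,1]$, and $f_b=1/|C_b|$ and $g_b=0$. Accepting any bid thus costs exactly 1.

Given a cover indexed by $S$, accept the bids in $S$. Send the unit produced in period $t$ on the shipment of one bid $b\in S$ with $t\in C_b$, and set all other variables to zero. This solution is feasible and costs $|S|$.

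Conversely, take a feasible solution of cost $Z$. Let $S$ be its set of accepted bids, and let $U=\{1,\dots,N\}\setminus\bigcup_{b\in S}C_b$. For $t\in U$, constraints (2) and (3) allow no contract flow into $(j,t+o)$. By (5), the standard flow into this node plus its backlog equals $1+v_{j,t+o-1}\ge1$. Different values of $t$ involve different nodes, so

$$Z\ge|S|+2|U|.$$

Adding to $S$ one set for each element of $U$ produces, in polynomial time, a cover of size at most $|S|+|U|\le Z$.

The two problems therefore have the same optimal value, and every approximation guarantee for these SFPTMP instances carries over to Set Cover. The inapproximability claim follows because $N\le\nu$. Finally, all numerators and denominators in the constructed data are at most $N+o+2$ in absolute value. The reduction thus remains polynomial under unary encoding, which proves strong NP-hardness. □
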